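# Thompson Sampling for Bandits with Deeply Clustered Arms: A Transition at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Thompson sampling (HTS) runs Thompson sampling at every node of a tree of clusters. We ask when it can tolerate unlimited depth. We study binary trees in which a wrong turn at depth $d$ lowers the mean reward in proportion to $\lambda^d$. The dominance assumption used in earlier work holds for $\lambda<1/2$, but the true threshold is $\lambda=(\sqrt5-1)/2$. Below it, the regret is almost surely $T^{1/2+o(1)}$. Above it, the regret is almost surely $T^{1-o(1)}$, and it worsens through infinitely many further transitions, one at the root of each equation $\lambda^k+\lambda=1$. The same threshold appears on finite trees with only $T^{o(1)}$ arms.

## 1 Introduction

A bandit learner repeatedly chooses an arm, observes a random reward, and tries to keep its regret against the best arm small. When there are many arms, it helps to group them. Carlsson, Dubhashi and Johansson [2021] proposed HTS, which descends a tree of clusters using one pooled Beta posterior per node. They bound its expected regret on a fixed tree under *hierarchical strong dominance*: at each node above the best arm, every arm of the correct child beats every arm of the other children. In their experiments, extra depth helps on some instances and does harm on another.

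HTS has no tuning parameter and is well defined on a tree of infinite depth. This suggests a question: **how quickly must the distinctions made by the tree fade with depth for HTS to keep learning?** Think of a catalogue organized by a sequence of binary attributes, each of which matters $\lambda$ times as much as the one before. Such a tree is never misleading. The attributes are sorted by importance, and at every node the means in the better child are an upward shift of those in the other child.

**Contributions.** Let $\lambda_k\in(0,1)$ solve $\lambda^k+\lambda=1$, so that
$$\lambda_1=\tfrac12,\qquad \lambda_2=\tfrac{\sqrt5-1}{2}\approx0.618,\qquad \lambda_3\approx0.682,\qquad \lambda_4\approx0.724 .$$
Let $\ell_k$ be the $k$-fold iterated logarithm, with $\ell_0(m)=m$. We determine the order of the regret for every $\lambda$ other than $\lambda_2,\lambda_3,\dots$

| Decay rate | Regret, almost surely | Theorems |
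|---|---|---|
| $0<\lambda<\lambda_2$ | $T^{1/2+o(1)}$ | 6 |
| $\lambda_k<\lambda<\lambda_{k+1}$, $k\ge2$ | $T\exp\big(-\ell_k(T)^{\Theta(1)}\big)$ | 7 and 10 |

For $\lambda_1<\lambda<\lambda_2$, dominance fails at every node and HTS still has square-root regret. For $\lambda>\lambda_2$, almost every run has nearly linear regret at every large horizon. Theorem 11 transfers both conclusions to finite trees.

## 2 Stochastic Bandit with Deeply Clustered Arms

An arm is a sequence $x\in\{0,1\}^{\mathbb N}$. A node is a finite binary word $v$ of depth $|v|$, with children $v0$ and $v1$. The arms *below* $v$ are those with prefix $v$. Rewards are Bernoulli with mean
$$\mu(x)=\mu^*-\beta\sum_{d=1}^{L}\lambda^d x_d. \tag{1}$$
Here $\lambda\in(0,1)$ and $\beta>0$. We put $\omega=\lambda/(1-\lambda)$ and assume $0<\mu^*-\beta\omega$ and $\mu^*<1$. The regret is the random variable $R_T=\sum_{t\le T}(\mu^*-\mu(x^t))$, where $x^t$ is the arm played in round $t$.

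For finite $L$ the digits after position $L$ are irrelevant, so (1) is a problem with $N=2^L$ arms. We take $L=\infty$ except in Section 2.4.

Write $\delta_d=\beta\lambda^d$, and let $\overline\mu_v$ be the supremum of the means below $v$. These means lie in $[\overline\mu_v-\omega\delta_{|v|},\overline\mu_v]$. Every arm below $v0^k$ beats every arm below $v1$ exactly when $\lambda^{k-1}\omega<1$, that is, when $\lambda<\lambda_k$. The case $k=1$ is hierarchical strong dominance.

### 2.1 Thompson Sampling on a Deep Tree

A node with $S$ successes in $n$ visits has posterior $\mathrm{Beta}(1+S,1+n-S)$. In each round HTS starts at the root, draws a sample $\theta$ from the posterior of each child, moves to the child with the larger sample, and repeats. It plays the resulting arm and updates every node on the path. The rule is symmetric, so calling the better child $0$ tells it nothing.

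We give each node a *stream*: an infinite sequence of arms and rewards, one for each of its rounds. For a fixed depth, run independent copies of HTS forever in the subtrees at that depth. Build the stream of each higher node by running Thompson sampling, with fresh randomness, on the streams of its two children. Every stream then has the law of HTS on its subtree.

These constructions are consistent across depths. By Kolmogorov's extension theorem they live on one probability space, where the root's stream is the actual run. Let $\mathcal G_v$ be generated by the streams and sampling randomness in the subtree of $v$. Disjoint subtrees are independent. We write $S_v(n)$ for the sum of the first $n$ rewards of $v$, and $\hat\mu_v(n)=S_v(n)/n$.

### 2.2 Regret Analysis HTS

We measure rewards in units of a scale $\delta$ and time in units of $\delta^{-2}$. Let $\pi_v(n,z)$ be the posterior probability that $\theta>z$ after $n$ visits to $v$. Define
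$$H_v(z)=\delta^2\sum_{n\ge0}\Big(\frac1{\pi_v(n,z)}-1\Big),\qquad h_v(z,m)=\mathbb E\min\{1,H_v(z)/m\},$$
$$F_v(z,m)=P\big(\hat\mu_v(n)\le z\text{ for some }n\ge m\delta^{-2}\big).$$
Both $h_v$ and $F_v$ are nondecreasing in $z$ and nonincreasing in $m$. The first lemma shows that $H_u(z)$ controls how long a node $u$ can stay hidden below the level $z$.

**Lemma 1.** *Let $u,w$ be the children of $v$, and fix arbitrary reward sequences for them. Let $M$ be the total number of rounds of $v$ in which both samples are at most $z$. Let $m,\eta>0$.*

*(a) $P(M\ge m\delta^{-2})\le\min\{1,H_u(z)/m\}$.*

*(b) Suppose that $a\ge\max(1,\delta^2)$ and that $\hat\mu_w(j)\le z-\eta\delta$ for all $j\ge a\delta^{-2}$. With probability at least $1-me^{-2\eta^2a}$, the node $w$ is selected at most $M+3a\delta^{-2}$ times in the first $m\delta^{-2}$ rounds of $v$.*

The next three lemmas hold for any measurable mean function under the following assumption.

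**Assumption 1 (Common Scale).** For some $K\ge2$, we have $0<\delta\le K$, the level $z$ and all means below $v$ lie in $[1/K,1-1/K]$, and these means are within $K\delta$ of $z$.

In these lemmas $\eta\in(0,1]$ and $m\ge C$. The positive constants $c,C$ depend only on $K$ and $\eta$, and in Lemma 4 also on $j$. They do not depend on $\delta$, which lets us treat all depths at once.

**Lemma 2.** *(a) $h_v(z,m)\le F_v(z+\eta\delta,c\log m)+Cm^{-c}$.*

*(b) If all means below $v$ are at least $z+\eta\delta$, then $F_v(z,m)\le e^{-2\eta^2m}$ and $h_v(z,m)\le C(\log m)/m$.*

**Lemma 3.** *Let $u,w$ be the children of $v$, in either order. Put $z'=z+\eta\delta$ and $z''=\min(z,\overline\mu_w)+\eta\delta$. Then*
$$F_v(z,m)\le F_u(z',cm)+C\,h_u(z'',m)\,F_w(z',cm)+Ce^{-cm}.$$

In words, if $v$ looks bad and $u$ does not, then two independent things have happened: $u$ was hidden, and $w$ looks bad.

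**Lemma 4.** *Suppose that $v$ has a descendant, $j\ge0$ generations down, whose means are all at least $z+\eta\delta$. Then $h_v(z,m)\le C\,\ell_{j+1}(m)/\ell_j(m)$.*

We return to the model (1). From now on constants may depend on $\lambda,\beta,\mu^*$ and on fixed parameters such as $y$ and $k$. Let $h(y,m)$ and $F(y,m)$ be the suprema over all nodes $v$ of $h_v(z,m)$ and $F_v(z,m)$, taken with $\delta=\delta_{|v|}$ and $z=\overline\mu_v-y\delta$.

To prove square-root regret we need $\sum_d h(y,e^{\epsilon d})<\infty$ for some $y<1$ and all $\epsilon>0$. For $\lambda_1<\lambda<\lambda_2$, Lemma 4 only bounds the terms by $O((\log d)/d)$, which is not summable. The product in Lemma 3 supplies the missing factor.

**Lemma 5.** *If $\lambda<\lambda_2$ and $y>\lambda+\lambda^2$, then*
$$h(y,m)=O\Big(\frac{\ell_4(m)^4}{\ell_1(m)\,\ell_2(m)\,\ell_3(m)^2}\Big).$$

**Theorem 6.** *If $\lambda<\lambda_2$, then $\log R_T/\log T\to1/2$ almost surely.*

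Above the golden ratio, Lemma 4 still gives sublinear regret.

**Theorem 7.** *If $k\ge2$ and $\lambda<\lambda_{k+1}$, then almost surely $R_T\le T\exp(-\ell_k(T)^{1/4})$ for all large $T$.*

### 2.3 Lower Bounds for Deep Clustering

**Why the Golden Ratio.** Here is the informal picture. To be ignored for $m$ time units, the node $v0$ must look bad for about $\log m$ units. It can do so by playing bad arms while ignoring $v00$. That node must in turn look bad for about $\log\log m$ units, and so on.

If $\lambda>\lambda_k$, sufficiently bad arms exist down to $v0^k$. Unlucky rewards are then needed for only about $\ell_{k+1}(m)$ units, at a probability that is a power of $1/\ell_k(m)$. About $\log T$ depths each have such a chance. For $k\ge2$ one of them succeeds, while for $k=1$ Lemma 5 shows that eventually none does.

To make this precise, we specify where the bad luck occurs. For a finite or infinite word $x$, put $\langle x\rangle=\sum_i\lambda^ix_i$. A *mask* is a finite set $\mathcal W$ of words, none a prefix of another. Relative to a mask we use the following terms.

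- The *loss* of a word $w$ is the minimum of $\langle x\rangle$ over arms $x$ below $w$ with no prefix in $\mathcal W$. It is $\infty$ if there are none. The loss of the mask is the loss of the empty word.
- A nonempty word is *light* if its loss strictly exceeds that of its sibling.
- The mask has *order* $j$ if each of its words has at least $j$ light prefixes, counting the word itself.

**Lemma 8.** *If $\lambda>\lambda_k$, there is a mask of order $k+1$ that contains $0^{k+1}$.*

Let $v=0^d$, $\delta=\delta_d$, $u=v0^{k+1}$ and $z_0=\mu^*-(\omega+1)\delta$. For a constant $A$, put $m_0=m$, $m_{i+1}=A\log m_i$ and $a=m_{k+1}$. Call $v$ *trapped* if it selects $v0$ at most $m_1\delta^{-2}$ times in its first $m\delta^{-2}$ rounds. Define the event
$$B_v=\big\{S_u(j)\le jz_0+(\omega+3)/\delta\ \text{ for all } j\le a\delta^{-2}\big\}.$$

**Lemma 9.** *Let $\lambda>\lambda_k$. There are $A,C\ge1$ such that, for all $d,m\ge C$,*
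$$P(v\text{ is trapped}\mid\mathcal G_u)\ge e^{-Ca}\quad\text{on }B_v.$$

Applying this at many depths gives the counterpart of Theorem 7.

**Theorem 10.** *If $k\ge2$ and $\lambda>\lambda_k$, there is a constant $C$ such that almost surely $R_T\ge T\exp(-\ell_k(T)^{C})$ for all large $T$.*

**Linear Rewards on a Square.** Repeatedly bisecting $[0,1]$ under a linear mean function gives (1) with $\lambda=1/2$, so the regret is $T^{1/2+o(1)}$. Now bisect $[0,1]^2$ along alternate coordinates, with mean $\mu^*-\beta(\sqrt2\,s_1+s_2)$. This gives $\lambda=1/\sqrt2\in(\lambda_3,\lambda_4)$, so almost surely
$$R_T=T\exp\big(-(\log\log\log T)^{\Theta(1)}\big).$$

### 2.4 Regret on Finite Trees

**Theorem 11.** *Let $P_L$ be the law of HTS under (1) with depth $L$.*

*(a) If $\lambda<\lambda_2$, then $\sup_L P_L(R_T>T^{1/2+\epsilon})\to0$ for every $\epsilon>0$.*

*(b) If $\lambda>\lambda_2$, there is a constant $C$ such that*
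$$\inf_{L\ge(\log\log T)^C}P_L\Big(R_T\ge Te^{-(\log\log T)^C}\Big)\to1 .$$

**Depth and the Value of Clustering.** The smallest trees in (b) have $N=T^{o(1)}$ arms. On them, Thompson sampling that ignores the tree has expected regret $O(\sqrt{NT\log T})=T^{1/2+o(1)}$ [Agrawal and Goyal, 2017]. Using the hierarchy, although it ranks the children correctly at every node, makes the regret nearly linear with probability tending to one.

## 3 Related Work

Two-level policies for clustered arms go back to Pandey et al. [2007], and Jedor et al. [2019] study dominance relations between clusters. HTS and its fixed-tree analysis are due to Carlsson et al. [2021], who also raise the question of weaker assumptions for two-level trees. The recent Gaussian analysis of Zhao et al. [2026] has two levels and retains strong dominance.

Bandit regret is known to have polynomial tails [Audibert et al., 2009; Fan and Glynn, 2021], and these cause difficulties when bandit algorithms are nested [Shah et al., 2019]. The closest negative result is that of Arora et al. [2021]: a UCB rule choosing between two UCB learners can have expected regret $\tilde\Omega(T)$. One step of our trap uses the same mechanism. Their result concerns the expectation on a two-level instance, while ours describe almost every run and locate the threshold for failure.

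Coquelin and Munos [2007] and Orseau and Munos [2024] construct deceptive trees on which UCT has a transient of tower-exponential length. Algorithms designed for infinite trees achieve $\tilde O(\sqrt T)$ regret under regularity conditions [Bubeck et al., 2011; Bull, 2015]. Almost sure regret limits for Thompson sampling with finitely many unclustered arms are given by Fan and Glynn [2022].

Several ingredients of our proofs are borrowed. The sum defining $H_v$ and the argument for Lemma 1(a) come from Agrawal and Goyal [2017]. The change of measure follows Lai and Robbins [1985]. The time unit $\delta^{-2}$ is that of diffusion limits for bandits [Kuang and Wager, 2024]. Lemma 8 uses the greedy expansion of Rényi [1957], and the golden ratio is also a critical base in the theory of such expansions [Erdős et al., 1990].

## 4 Conclusions

In the geometric model, HTS tolerates unlimited depth when the best grandchild of each node strictly dominates the wrong child. When their ranges of means overlap, events that are rare at any one node occur at some shallow depth in almost every run.

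We have not settled the critical values. At $\lambda=\lambda_2$ the regret exponent remains open. At $\lambda_k$ with $k\ge3$ the exponent is one, but our bounds only place the regret between the two neighbouring rates. The exact power of $\ell_k(T)$ is also open.

## A Proofs

We use four standard facts. Throughout, $D$ is the Bernoulli Kullback–Leibler divergence.

*Reward noise.* Let $W_j$ be the sum of the first $j$ rewards of a stream, each centered at the mean of the arm played. By Hoeffding's lemma, $\exp(sW_j-s^2j/8)$ is a supermartingale. Ville's inequality with $s=\pm4\epsilon$ gives, for either sign and all real $n,\epsilon>0$,
$$P\big(\pm W_j\ge\epsilon\max(j,n)\text{ for some }j\big)\le e^{-2\epsilon^2n}. \tag{2}$$

*Posterior concentration.* After $S$ successes in $n\ge1$ visits, $\pi(n,z)=P(\mathrm{Bin}(n+1,z)\le S)$. Hoeffding's inequality and symmetry give, for a posterior sample $\theta$,
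$$P\big(\pm(\theta-S/n)\ge\epsilon\big)\le e^{-2\epsilon^2n}. \tag{3}$$

*Posterior anti-concentration.* Serov and Zubkov [2012] prove that, for integers $1\le s<n$,
$$P(\mathrm{Bin}(n,z)\le s)\ge\Phi\big(\operatorname{sgn}(s/n-z)\sqrt{2nD(s/n,z)}\big),$$
where $\Phi$ is the standard normal distribution function. Use $D(q,z)\le(q-z)^2/(z(1-z))$ and $\Phi(-t)\ge ce^{-t^2}$, and note that $\pi(n,z)=(1-z)^{n+1}$ if $S=0$. For $z\in[1/K,1-1/K]$ we obtain
$$\pi(n,z)\ge c\exp\big(-C(nz-S)_+^2/n\big). \tag{4}$$

*Change of measure.* Suppose that $\tilde P$ is obtained from $P$ by changing the conditional means of $n$ Bernoulli observations by at most $\epsilon$, and that under $P$ these means lie in $[1/K,1-1/K]$. The likelihood ratio has second moment at most $(1+2K\epsilon^2)^n$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$P(\mathcal E)\ge\tilde P(\mathcal E)^2e^{-2Kn\epsilon^2}. \tag{5}$$

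### A.1 Lemma 1

(a) Consider a round in which $u$ has $n$ previous visits. Given the past,
$$P(\theta_u\le z,\ \theta_w\le z)=\big(1/\pi_u(n,z)-1\big)\,P(\theta_w\le z<\theta_u).$$
The event on the right selects $u$, so it occurs at most once for each $n$. Hence $\mathbb EM\le\delta^{-2}H_u(z)$, and Markov's inequality applies.

(b) At most $2a\delta^{-2}$ selections of $w$ occur while its count is below $a\delta^{-2}$. Every later selection is either counted by $M$ or has $\theta_w>z$. By (3), the expected number of the latter kind is at most $m\delta^{-2}e^{-2\eta^2a}$. It therefore exceeds $a\delta^{-2}$ with probability at most $me^{-2\eta^2a}$. ∎

### A.2 Lemma 2

Write $\pi_n=\pi_v(n,z)$. Let $a\ge C$ and $n_*=a\delta^{-2}$. For $1\le n\le n_*$ put $i(n)=1+\lfloor\log_2(n_*/n)\rfloor$. For every fixed $q$ we have $\sum_{1\le n\le n_*}i(n)^q=O(n_*)$.

Apply (2) at each horizon $n_*2^{1-i}$, $i\ge1$, with exponent $a+2\log i$. Outside an event of probability $\sum_i2e^{-a}i^{-2}\le4e^{-a}$,
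$$W_n^2/n\le a+2\log i(n)\qquad\text{for all }1\le n\le n_*.$$
Since $(nz-S_v(n))_+\le K\delta n+|W_n|$, inequality (4) then gives $1/\pi_n\le Q_n:=(e^ai(n))^{C}$.

Suppose also that $\hat\mu_v(n)>z+\eta\delta/2$ for all $n\ge n_*$. For these $n$, (3) gives $1-\pi_n\le e^{-\eta^2\delta^2n/2}\le1/2$. These terms and the term $n=0$ contribute at most $C$ to $H_v(z)$. Thus, outside an event of probability $4e^{-a}+F_v(z+\eta\delta/2,a)$,
$$H_v(z)\le C+\delta^2\sum_{1\le n\le n_*}\min\{1/\pi_n-1,\,Q_n\}. \tag{6}$$

(a) The right side of (6) is at most $e^{Ca}$. Choose $a=c\log m$ so that this is at most $\sqrt m$.

(b) The bound on $F_v$ follows from (2). For $h_v$, note that $\pi_n$ increases with $S_v(n)$, which stochastically dominates $S\sim\mathrm{Bin}(n,z+\eta\delta)$. So we may bound the expectation of the $n$th term of (6) using $S$. There are two contributions.

- On $\{S\le nz\}$, the density of $S$ relative to $\mathrm{Bin}(n,z)$ is at most $e^{-nD(z,z+\eta\delta)}\le e^{-2\eta^2\delta^2n}$. Let $G$ be the distribution function of $\mathrm{Bin}(n,z)$. Then $\pi_n\ge(1-z)G(S)$, so under that law $P(1/\pi_n\ge t)\le K/t$. The contribution is at most $e^{-2\eta^2\delta^2n}(1+K\log Q_n)$.
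- On $\{S>nz\}$, (4) gives $\pi_n\ge c$. By (2) and (3), the contribution is at most $C\,\mathbb E(1-\pi_n)\le Ce^{-\eta^2\delta^2n/2}$.

The right side of (6) therefore has expectation at most
$$C+C\delta^2\sum_{1\le n\le n_*}e^{-c\delta^2n}\big(a+\log i(n)\big)\le Ca .$$
Choose $a=C\log m$ so that the exceptional event has probability at most $1/m$. ∎

### A.3 Lemma 3

Put $n_*=m\delta^{-2}$, $c_1=\eta/(8K)$ and $\kappa=c_1\eta/(4K+8)$. Outside an event of probability $F_u(z',\kappa m)+4e^{-2\kappa^2m}$, both of the following hold:

- $\hat\mu_u(j)>z'$ for all $j\ge\kappa n_*$;
- $|W_j|\le\kappa\delta\max(j,n_*)$ for all $j$, in the streams of both $u$ and $w$.

Assume this, and suppose that $\hat\mu_v(n)\le z$ for some $n\ge n_*$. Let $n_u+n_w=n$ be the counts of the children at that time. Write $X_u(j)=S_u(j)-jz$, and define $X_w$ likewise.

If $n_u\ge\kappa n$, then $X_u(n_u)\ge\eta\delta n_u$. Otherwise $X_u(n_u)\ge-(K+1)\kappa\delta n$. In both cases,
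$$-K\delta n_w-\kappa\delta n\le X_w(n_w)\le-X_u(n_u)\le-\eta\delta(n-n_w)+(K+2)\kappa\delta n .$$
Comparing the two ends gives $n_w\ge2c_1n$. Every $j\in[n_w-\kappa n,n_w]$ then satisfies $j\ge c_1n$ and
$$X_w(j)\le(2K+4)\kappa\delta n,\qquad S_w(j)-j\overline\mu_w\le\kappa\delta n .$$
By the choice of $\kappa$, these imply $\hat\mu_w(j)\le z''-\eta\delta/2$.

Hence there are at least $\kappa n_*/2$ rounds $t$ in which $w$ is selected with a count $j\ge c_1\max(t,n_*)$ and with $\hat\mu_w(j)\le z''-\eta\delta/2$. In each of them, either $\theta_w>z''$ or both samples are at most $z''$.

By (3), the expected total number of rounds of the first kind is at most
$$\sum_{t\ge1}e^{-c\delta^2\max(t,n_*)}\le Cn_*e^{-cm}.$$
So there are $\kappa n_*/4$ or more of them with probability at most $Ce^{-cm}$.

In the remaining case, the count $M$ of Lemma 1 at level $z''$ is at least $\kappa n_*/4$, and $\hat\mu_w(j)\le z'$ for some $j\ge c_1n_*$. Given the two streams, the first event has probability at most $C\min\{1,H_u(z'')/m\}$. This bound depends only on the stream of $u$, and the second event depends only on the stream of $w$. By independence, the case has probability at most $Ch_u(z'',m)F_w(z',c_1m)$. ∎

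### A.4 Lemma 4

We prove the lemma by induction on $j$, for all $K$ and $\eta$, together with the bound
$$F_v(z,m)\le C\ell_j(m)/\ell_{j-1}(m)\qquad(j\ge1).$$
The case $j=0$ is Lemma 2(b).

For $j\ge1$, let $u$ be the child leading to the given descendant, and put $z'=z+\eta\delta/2$. Lemma 3 with margin $\eta/2$ and monotonicity give
$$F_v(z,m)\le F_u(z',cm)+Ch_u(z',m)+Ce^{-cm}.$$
The induction hypothesis, or Lemma 2(b) if $j=1$, gives the bound on $F_v$. Applying that bound at level $z'$ in Lemma 2(a) gives the bound on $h_v$. ∎

### A.5 Lemma 5

Let $\eta_0=(\mu^*-\beta\omega)/(2\beta)$. For $0\le y\le\omega+\eta_0$, Assumption 1 holds at all nodes with a single $K$. Larger $y$ are covered by monotonicity. Lemma 2(b) gives
$$F(y,m)\le e^{-cm}\quad\text{and}\quad h(y,m)=O((\log m)/m)\qquad\text{for }y>\omega.$$

Apply Lemma 3 with $u=v0$, $w=v1$, $\delta=\delta_{|v|+1}$ and a small margin. Here $\overline\mu_u=\overline\mu_v$ and $\overline\mu_w=\overline\mu_v-\delta$. For $0<y\le\omega$, $y'<y/\lambda$ and $y''<\max(1,y/\lambda)$, we get
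$$F(y,m)\le F(y',cm)+C\,h(y'',m)\,F(y'-1,cm)+Ce^{-cm}. \tag{7}$$

Put $y_*=\lambda+\lambda^2$. Since $\lambda<\lambda_2$, we have $y_*<1$ and $1+\lambda>\omega$. Let $\phi$ be a finite product of powers of $\ell_1,\ell_2,\dots$, and call it *valid* if $h(y,m)=O(\phi(m))$ for every $y>y_*$. We claim that a valid $\phi$ satisfies:

1. $F(y,m)=O(\phi(m))$ for $y>0$;
2. $F(y,m)=O(\phi(m)^2)$ for $y>\lambda$;
3. $F(y,m)=O(\phi(m)^2(\log m)/m)$ for $y>y_*$.

We prove the claims in order. Each holds for $y>\omega$. It suffices to show that if a claim holds for all $y>Y$ in its range, then it holds for all $y>\lambda Y$ in its range. Given such a $y\le\omega$, use (7) with $y'$ so close to $y/\lambda$ that $y'>\max(Y,y)$. The first and last terms are then of the required order. The middle term is handled as follows.

- For claim 1, take $y''\in(y_*,1)$ and use $F\le1$.
- For claim 2, take the same $y''$ and $y'>1$, and use claim 1.
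- For claim 3, take $y''=y'>1+\lambda$. Then $y''>\omega$ and $y'-1>\lambda$, so Lemma 2(b) and claim 2 apply.

By claim 3 and Lemma 2(a), if $\phi$ is valid then so is $\phi(\log m)^2\ell_2(m)/\ell_1(m)$. The function $1$ is valid, and three iterations give
$$\frac{\ell_2}{\ell_1},\qquad\frac{\ell_3^2}{\ell_1\ell_2},\qquad\frac{\ell_4^4}{\ell_1\ell_2\ell_3^2}.\qquad∎$$

### A.6 Theorems 6 and 7

Fix $y\in(0,1)$. For $d\ge1$, apply Lemma 1 with
$$u=0^d,\qquad w=0^{d-1}1,\qquad \delta=\delta_d<1,\qquad z=\mu^*-y\delta,\qquad \eta=(1-y)/2 .$$
Let $M_d$ be the resulting count. By part (a), $P(M_d\ge m\delta_d^{-2})\le h(y,m)$.

In part (b), take $m=T$ and $a=3\eta^{-2}\log T$. Since $\overline\mu_w=z-2\eta\delta$, the hypothesis fails with probability at most $T^{-6}$ by (2). When it holds, the conclusion fails with probability at most $T^{-5}$.

An arm below $0^{d-1}1$ has gap $O(\lambda^d)$, and an arm below $0^r$ has gap $O(\lambda^r)$. Hence, with probability at least $1-2T^{-4}$,
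$$R_T\le C\sum_{d=1}^{r}\lambda^dM_d+C\lambda^{-r}\log T+C\lambda^rT\qquad\text{for all }r\le T. \tag{8}$$
By Borel–Cantelli, almost surely (8) holds for all large $T$.

*Theorem 6, upper bound.* Take $y\in(\lambda+\lambda^2,1)$ and $\epsilon>0$. Lemma 5 gives
$$h(y,e^{\epsilon d})=O\Big(\frac{(\log\log\log d)^4}{d\log d\,(\log\log d)^2}\Big),$$
which is summable. Each $M_d$ is almost surely finite because $h(y,m)\to0$. So there is an almost surely finite $Z$ with $M_d\le Ze^{\epsilon d}\lambda^{-2d}$ for all $d$.

In (8), take the least $r$ with $\lambda^r\le T^{-1/2}$. This gives $R_T\le C(Ze^{\epsilon r}+\log T)\sqrt T$. Since $r=O(\log T)$ and $\epsilon$ is arbitrary, $\limsup\log R_T/\log T\le1/2$.

*Theorem 6, lower bound.* Let $d$ be least with $\delta_d\le T^{-1/2}$, and put $s=\lfloor\epsilon\log T\rfloor$. Let $\mathcal E$ be the event that $0^{d+s}$ receives more than half of the first $T$ rounds.

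Suppose that every mean below $0^d$ were changed to $\mu^*$. The $2^s$ descendants of $0^d$ at depth $d+s$ would then be symmetric, so $\mathcal E$ would have probability at most $2^{-s}$. The means change by $O(T^{-1/2})$, so (5), with the changed law as reference, gives $P(\mathcal E)\le C2^{-s/2}$.

Off $\mathcal E$ we have $R_T\ge\delta_{d+s}T/2\ge cT^{1/2-\epsilon\log(1/\lambda)}$. Borel–Cantelli along $T=2^i$ and monotonicity of $R_T$ complete the proof.

*Theorem 7.* Since $\lambda<\lambda_{k+1}$, we can take $y\in(\lambda^k\omega,1)$. Lemma 4, applied with the descendant $v0^k$, gives $h(y,m)\le C\ell_{k+1}(m)/\ell_k(m)$. This is summable along $m=\ell_k^{-1}(d^2)$, where $\ell_k^{-1}$ is the $k$-fold exponential. As before, $M_d\le Z\lambda^{-2d}\ell_k^{-1}(d^2)$ for all $d$, with $Z$ almost surely finite.

Take $r=\lceil\ell_k(T)^{1/3}\rceil$ in (8). The first two terms are $T^{o(1)}$, and the last is at most $CT\exp(-c\,\ell_k(T)^{1/3})$. ∎

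### A.7 Lemma 8

The mask consisting of the empty word has order $0$ and infinite loss. We show by induction that, for $j\ge1$ and $1\le y<\lambda^{j-1}\omega$, there is a mask of order $j$ that contains $0^j$ and has loss greater than $y$.

Choose $\bar y\in(y,\lambda^{j-1}\omega)$. By the previous case, there is a mask $\mathcal W'$ of order $j-1$ that contains $0^{j-1}$ and has loss greater than $\bar y/\lambda$. Expand $\bar y$ greedily:
$$\rho_0=\bar y,\qquad b_i=\mathbf 1\{\rho_{i-1}\ge\lambda\},\qquad\rho_i=\rho_{i-1}/\lambda-b_i .$$
Then $b_1=1$ and $\bar y=\langle b_1\dots b_i\rangle+\lambda^i\rho_i$.

We have $0\le\rho_i\le\bar y$ for all $i$. Indeed, if $b_i=0$ then $\rho_i<1\le\bar y$. If $b_i=1$ then $\rho_i\le\bar y/\lambda-1\le\bar y$, because $\bar y\le\omega$. Hence some prefix $b=b_1\dots b_r$ satisfies $y<\langle b\rangle\le\bar y$.

For $i\le r$, let $w_i$ be the sibling of $b_1\dots b_i$. Define
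$$\mathcal W=\{w_iw:\ i\le r,\ b_i=1,\ w\in\mathcal W'\}.$$
Every $w_i$ has loss greater than $\bar y$:

- If $b_i=0$, its loss is $\langle b_1\dots b_{i-1}\rangle+\lambda^i>\bar y$, since $\rho_{i-1}<\lambda$.
- If $b_i=1$, its loss exceeds $\langle b_1\dots b_{i-1}\rangle+\lambda^{i-1}\bar y\ge\bar y$, since $\rho_{i-1}\le\bar y$.

Nothing below $b$ is masked. So every $w_i$ is light, and $\mathcal W$ has loss $\langle b\rangle>y$. Lightness inside each copy of $\mathcal W'$ is preserved, so $\mathcal W$ has order $j$. It contains $0^j$ because $w_1=0$. This completes the induction.

If $\lambda>\lambda_k$, then $\lambda^{k-1}\omega>1$, so we may take $j=k$ and $y=1$. Prefix every word of the resulting mask with $0$. The word $0$ now has loss greater than $\lambda$, which is the loss of the word $1$. So $0$ is light, and the new mask has order $k+1$. ∎

### A.8 Lemma 9

Let $\mathcal W$ be the mask of Lemma 8, and call the nodes $vw$ with $w\in\mathcal W$ *masked*. One of them is $u$. Put $n=\lfloor a\delta^{-2}\rfloor$.

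Let $\mathcal E$ be the event that $v$ is trapped and that each masked node is visited at most $n$ times in the first $m\delta^{-2}$ rounds of $v$. This event depends on the masked subtrees only through their first $n$ rewards, because a request for a further reward already decides it.

Condition on $\mathcal G_u$ and suppose that $B_v$ holds. Define a law $\tilde P$ by two changes:

- Replace the rewards of $u$ after the $n$th by zeros. Then $S_u(j)\le jz_0+(\omega+3)/\delta$ for all $j$.
- Give mean $z_0$ to every arm below the other masked nodes.

The first change does not affect $\mathcal E$. The second moves at most $|\mathcal W|n$ relevant means, each by at most $(\omega+1)\delta$. By (5), it suffices to prove that $\tilde P(\mathcal E)\ge1/2$.

Let $w$ be a light prefix of a word in $\mathcal W$, and let $w'$ be its sibling. Put
$$\nu=\max\{z_0,\ \mu^*-\delta\,\mathrm{loss}(w)\},\qquad\nu'=\mu^*-\delta\,\mathrm{loss}(w').$$
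There are finitely many such $w$, and $\nu'\ge z_0+\delta$. So there is an $\eta\in(0,1]$, depending only on $\lambda$ and the mask, such that always $\nu'\ge\nu+5\eta\delta$. Set $z=\nu+3\eta\delta$ and $A=4/\eta^2$.

*The sibling does not stay hidden.* All $k+1$ nonempty prefixes of $0^{k+1}$ are light, and $w'$ is not. Since no mask word is a prefix of another, $w'$ also does not extend $0^{k+1}$. Thus the subtree of $vw'$ is disjoint from that of $u$, and under $\tilde P$ it is an ordinary HTS instance. For large $d$ it satisfies Assumption 1, with $K$ independent of $d$.

Take an arm attaining the loss of $w'$, and a sufficiently long prefix of it, longer than every mask word. This gives a descendant of $vw'$, a bounded number of generations down, whose means are all at least $\nu'-\eta\delta\ge z+\eta\delta$. By Lemma 4, under $\tilde P$ we have $h_{vw'}(z,t)\to0$ as $t\to\infty$, uniformly in $d$.

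*The light node looks worse.* Under $\tilde P$,
$$S_{vw}(j)\le j\nu+(\omega+3)/\delta+W_j,$$
where $W_j$ sums the centered rewards that do not come from $u$. This martingale satisfies (2). So for $t\ge(\omega+3)/\eta$, with probability at least $1-e^{-2\eta^2t}$,
$$\hat\mu_{vw}(j)\le z-\eta\delta\qquad\text{for all }j\ge t\delta^{-2}.$$

*Each light node takes a logarithm of the visit count.* Fix $0\le i\le k$ and put $t=m_{i+1}/4$, so that $e^{-2\eta^2t}=m_i^{-2}$. By Lemma 1, the node $vw$ is selected at most $m_{i+1}\delta^{-2}$ times in the first $m_i\delta^{-2}$ rounds of its parent, except with probability
$$m_i^{-2}+m_i^{-1}+h_{vw'}(z,t).$$
This tends to zero as $m\to\infty$, uniformly in $d$. For large $m$, the bounds for all $w$ and $i$ therefore hold together with probability at least $1/2$.

On that event, follow the path from $v$ to any masked node. By induction on $i\le k+1$, its $i$th light node is visited at most $m_i\delta^{-2}$ times in the first $m\delta^{-2}$ rounds of $v$. The word $0$ is light and the mask has order $k+1$, so $\mathcal E$ holds. ∎

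### A.9 Theorem 10

Fix a large $m$, and recall that $a=m_{k+1}\sim A\ell_{k+1}(m)$. Put $s=\lceil a\rceil$ and, for $i\ge1$,
$$v_i=0^{is},\qquad u_i=v_i0^{k+1},\qquad n_i=\lfloor a\delta_{is}^{-2}\rfloor,\qquad n_0=0 .$$
When discussing index $i$, we write $\delta=\delta_{is}$ and $z_0=\mu^*-(\omega+1)\delta$. Note that $\delta^2n_{i-1}\le a\lambda^{2s}\le1$.

*Many events $B_{v_i}$ occur.* Consider the events
$$I_i=\{S_{u_i}(j)\le j\mu^*+1/\delta\ \text{ for all } j\le n_{i-1}\},$$
$$B_i'=\{S_{u_i}(j)-S_{u_i}(n_{i-1})\le(j-n_{i-1})z_0+1/\delta\ \text{ for all } n_{i-1}<j\le n_i\}.$$
Together they imply $B_{v_i}$, since $n_{i-1}(\mu^*-z_0)\le(\omega+1)/\delta$. By (2), $P(I_i^c)\le\exp(-2\lambda^{-2s}/a)$.

The events $B_1',\dots,B_{i-1}'$ are determined by the first $n_{i-1}$ rewards of $u_i$ and by randomness independent of $\mathcal G_{u_i}$. Given these data, the later rewards of $u_i$ are stochastically dominated by independent Bernoulli$(\mu^*)$ variables. The event $B_i'$ is decreasing in those rewards.

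For independent Bernoulli$(z_0-\delta)$ rewards, (2) with $\epsilon=\delta$ and $n=\delta^{-2}$ shows that $B_i'$ has probability at least $1-e^{-2}$. By (5), its probability for Bernoulli$(\mu^*)$ rewards is at least $e^{-Ca}$. Hence so is its conditional probability given the earlier events.

Let $p=e^{-Ca}$, with $C\ge1$ large enough for both this bound and Lemma 9. Put $J=\lceil2p^{-3}\rceil$. The number of events $B_1',\dots,B_J'$ that occur dominates $\mathrm{Bin}(J,p)$. By Chebyshev's inequality, at least $p^{-2}$ of $B_{v_1},\dots,B_{v_J}$ occur, except with probability
$$2p^2+J\exp(-2\lambda^{-2s}/a).$$

*Some node is trapped.* Let
$$Y_i=\mathbf 1\{v_i\text{ is not trapped}\}\,(1-p)^{-\mathbf 1\{B_{v_i}\}}.$$
Lemma 9 gives $\mathbb E[Y_i\mid\mathcal G_{u_i}]\le1$, and $Y_{i+1},\dots,Y_J$ are $\mathcal G_{u_i}$-measurable. Conditioning successively on $\mathcal G_{u_1},\mathcal G_{u_2},\dots$ yields $\mathbb E\prod_{i\le J}Y_i\le1$. So the probability that $p^{-2}$ or more events $B_{v_i}$ occur while no $v_i$ is trapped is at most $(1-p)^{p^{-2}}\le e^{-1/p}$.

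For large $m$ the three error terms sum to at most $e^{-a}$. Also $a\ge\ell_{k+1}(m)$ and $Js\le\ell_k(m)^{C'}$ for a constant $C'$. Therefore
$$P\big(0^d\text{ is trapped for some }1\le d\le\ell_k(m)^{C'}\big)\ge1-1/\ell_k(m). \tag{9}$$

*All large horizons.* Apply (9) along the values of $m$ with $\ell_k(m)=2^i$, $i\in\mathbb N$. By Borel–Cantelli, almost surely a trapped node as in (9) exists for all large $i$.

Given a large $T$, take the least such $m\ge T$. Then
$$\ell_{k-1}(\log m)=\ell_k(m)\le2\ell_k(T)\le\ell_{k-1}(T^{1/4}),$$
so $\log m\le T^{1/4}$. The trapped node has depth $d\le(2\ell_k(T))^{C'}$. Since $k\ge2$, this gives $\delta_d^{-2}=T^{o(1)}$.

In the first $T$ rounds, $0^d$ is visited at most $T\le m\delta_d^{-2}$ times. So $0^{d+1}$ is visited at most $A\delta_d^{-2}\log m\le T/2$ times. Every arm outside $0^{d+1}$ has gap at least $\delta_{d+1}$. Hence
$$R_T\ge\delta_{d+1}T/2\ge T\exp(-\ell_k(T)^{C'+1}).\qquad∎$$

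### A.10 Theorem 11

Lemmas 1–4 hold for any mean function, so they apply to finite $L$.

(a) At nodes with $|v|<L$, the derivation of (7) is unchanged. At nodes with $|v|\ge L$ all means are equal, so Lemma 2(b) bounds their contribution to $F(y,m)$ by $e^{-cm}$ for each $y>0$. Thus Lemma 5 holds uniformly in $L$. So does (8), where for $r\ge L$ the sum stops at $L$.

For $y\in(\lambda+\lambda^2,1)$ and $\epsilon'>0$,
$$P_L\big(M_d\ge T^{\epsilon'}e^{\epsilon'd}\delta_d^{-2}\text{ for some }d\le L\big)\le\sum_{d\ge1}h\big(y,e^{\epsilon'(d+\log T)}\big).$$
By Lemma 5, the right side tends to zero uniformly in $L$. Now use (8) with the least $r$ such that $\lambda^r\le T^{-1/2}$, and take $\epsilon'$ small.

(b) Take $k=2$, and let $r_0$ be the greatest length of a word in the mask. Setting all digits after position $r_0$ to zero keeps an unmasked arm unmasked. So if $L\ge d+r_0$, the best unmasked means used in the proof of Lemma 9 are the same as for $L=\infty$, and the lower bounds on means used there still hold. The lemma therefore holds with the same constants.

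The proof of (9) uses only Lemma 9 and the bound $\mu\le\mu^*$. Hence (9) holds whenever $L\ge\ell_2(m)^{C'}+r_0$. Take $m=T$ and bound the regret as in the last paragraph of Section A.9. ∎
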